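# Acceleration of the Projection Method by Step Sizes Alone for Inverse-Strongly Monotone, Angle-Bounded Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality in a Hilbert space whose operator is inverse-strongly monotone and angle-bounded with constant $\tau$, but need not be a gradient. We show that the plain projection method, with predetermined positive steps, reaches a residual $O(N^{-1-c/\tau})$ in $N$ steps. The constant $c>0$ is absolute and very small, and the order $1/\tau$ of the gain is the best possible for deterministic methods. With a shrinkage factor, the iterates converge strongly to the minimum-norm solution and the best iterate keeps this rate. For classes of Lipschitz monotone operators closed under sums, affine changes of variables and a few similar operations, we deduce that step sizes alone beat the dimension-free rate $1/N$ whenever any deterministic method does.

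## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:C\to H$, we write $VI(C,A)$ for the set of $u\in C$ with
$$\langle Au,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2$ on $C$. The simplest method for (1.1) is the following.

**Algorithm 1.1.** Given $x_0\in C$ and steps $\lambda_n>0$, set
$$x_{n+1}=P_C[x_n-\lambda_nAx_n].\tag{1.2}$$

The extragradient method of Korpelevich [3] evaluates $A$ at a trial point and then returns to $x_n$. Noor's modification [2] instead takes two consecutive steps (1.2), so it never uses an earlier point. Yao, Noor and Liou [1] inserted a shrinkage factor into one of these steps. For inverse-strongly monotone $A$ and a constant step, they proved strong convergence to the minimum-norm solution, without a rate. Their scheme belongs to the following family.

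**Algorithm 1.2.** Given $x_0\in C$, $\lambda_n>0$ and $\alpha_n\in[0,1)$, set
$$x_{n+1}=P_C[(1-\alpha_n)(x_n-\lambda_nAx_n)].\tag{1.3}$$

We ask how fast such memoryless methods can be. On the whole inverse-strongly monotone class, anchoring gives a residual $O(1/N)$ [4], and no deterministic method does better [5].

For gradients of convex functions, Altschuler and Parrilo [7] and Grimmer, Shu and Wang [8] showed that occasional long steps improve the exponent without any momentum. Bok and Altschuler [9] extended this to projected and proximal steps, and [10] gives a lower bound. These acceleration proofs rest on inequalities between function values.

Less is known without a potential. Linear problems can be accelerated by polynomial methods [12], and spectral arguments give local results for nonlinear ones [13]. The method of [14] works with a decomposition of the operator into a gradient and a remainder. The schedules of [11] make gradient descent-ascent converge by giving the two players different, sometimes negative, steps.

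We show that a condition on triples of points can replace the potential. For three pairs $(x_i,g_i)$, with indices modulo 3, put
$$\Omega=\sum_{i}\langle g_i,x_{i+1}-x_{i-1}\rangle,\qquad \mathcal D=\sum_{i<j}\langle g_i-g_j,x_i-x_j\rangle .$$
For $\tau\ge1$, we call a monotone operator *$\tau$-angle-bounded* if every three pairs in its graph satisfy
$$|\Omega|\le\tau\mathcal D.\tag{1.4}$$
This is a symmetric form of the condition of Brézis and Browder [15]; see also [16]. Since $\mathcal D\pm\Omega=2\sum_i\langle g_i,x_i-x_{i\mp1}\rangle$, the case $\tau=1$ is 3-cyclic monotonicity, and the condition $\langle Ax-Az,z-y\rangle\le\sigma\langle Ax-Ay,x-y\rangle$ of [15] implies (1.4) with $\tau=1+2\sigma$.

Condition (1.4) is preserved by sums. It holds with $\tau=L/\mu$ for $A=K^*BK$, where $B$ is $\mu$-strongly monotone and $L$-Lipschitz and $K$ is any bounded linear operator. Such operators arise in asymmetric traffic equilibrium [17].

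For inverse-strongly monotone, angle-bounded $A$, we construct steps for which Algorithms 1.1 and 1.2 beat the rate $1/N$ by a power of $N$. To our knowledge, this is the first global result of this kind for nonlinear operators that are not gradients.

Similar steps also follow the evolution equation associated with (1.1) up to time $T$, at a cost sublinear in $T$. Nested long and short explicit steps were proposed for parabolic equations by Gear and Kevrekidis [18] on the basis of linear stability. Contractivity, the usual nonlinear tool, favors Euler's rule with short steps [19]. We take the idea of nesting from [7, 18], but analyze the steps by comparison with the nonlinear semigroup.

## 2. Preliminaries

In Sections 2 and 3, $A$ is $\alpha$-inverse-strongly monotone, and hence $1/\alpha$-Lipschitz. Let $N_C$ be the normal cone operator. Then $F=A+N_C$ is maximal monotone with domain $C$ [21], and its zeros form $VI(C,A)$. For $x\in C$ and $h,\lambda>0$, put
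$$r(x)=\operatorname{dist}(0,Fx),\qquad E(x)=r(x)^2,\qquad T_\lambda x=P_C[x-\lambda Ax],$$
$$J_h=(I+hF)^{-1},\qquad E_h(x)=\|x-J_hx\|^2/h^2 .$$
We call $r(x)$ the *residual*. It equals $\|Ax\|$ when $C=H$.

We use the following standard facts.

(i) For $\lambda\le2\alpha$, the map $T_\lambda$ is nonexpansive and fixes $VI(C,A)$.

(ii) The inclusion $u'\in-Fu$ generates a semigroup $S(t)$ of nonexpansive maps of $C$. For $x\in C$, the curve $u(t)=S(t)x$ is Lipschitz with right derivative $-g(t)$, where $g(t)$ is the element of least norm in $Fu(t)$. The function $g$ is right-continuous, and $\|g\|$ is nonincreasing [20, Theorem 3.1].

(iii) For $\mu>0$, the set $VI(C,A+\mu I)$ is a single point $q_\mu$. If $VI(C,A)\ne\emptyset$ and $x^\dagger$ is its minimum-norm element, then $\|q_\mu\|\le\|x^\dagger\|$, and $q_\mu\to x^\dagger$ as $\mu\to0$ [22, Chapter 23].

**Lemma 2.1.** *Let $x,y\in C$, $g\in Fy$, $t>0$ and $\omega=(x-y)/t-g$. Then*
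$$E_t(x)\le\|g\|^2+\|x-y\|^2/t^2,\tag{2.1}$$
$$\|g\|^2\le E_h(x)+\tfrac43\|\omega\|^2\qquad(0<h\le t/2),\tag{2.2}$$
$$\|S(t)x-y\|^2\le t^2\|\omega\|^2+\tfrac12t^2\big(E(x)-\|g\|^2\big).\tag{2.3}$$
*In particular, $E(J_hx)\le E_h(x)\le E(x)$ for all $h>0$.*

*Proof.* Let $w=(x-J_hx)/h\in F(J_hx)$ and $d=w-g$. By monotonicity,
$$\langle d,x-y-hw\rangle\ge0.$$
For $h=t$, this gives $\|w\|^2-\|g\|^2=2\langle d,w\rangle-\|d\|^2\le2\langle d,x-y\rangle/t-\|d\|^2$, and (2.1) follows.

For $h\le t/2$, it gives $(t-h)\langle d,g\rangle\ge h\|d\|^2-t\langle d,\omega\rangle$. Hence
$$\|w\|^2-\|g\|^2\ge\frac{(t+h)\|d\|^2-2t\langle d,\omega\rangle}{t-h}\ge-\frac{t^2\|\omega\|^2}{t^2-h^2},$$
which proves (2.2).

Finally, let $u(s)=S(s)x$ and $\xi(s)=u(s)-y-(t-s)g$. Since $\langle u'+g,u-y\rangle\le0$, for almost every $s\in[0,t]$ we have
$$2\langle\xi',\xi\rangle\le-2(t-s)\langle u'+g,g\rangle\le(t-s)\big(E(x)-\|g\|^2\big).$$
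Integration gives (2.3). ∎

**Lemma 2.2.** *Let $x\in C$, $\lambda>0$, $z=T_\lambda x$, $v=(x-z)/\lambda$ and $g=v-Ax+Az$. Then $g\in Fz$, and for every $f\in Fx$,*
$$\|f-v\|^2\le\|f\|^2-\|v\|^2,\qquad(2\alpha/\lambda-1)\|v-g\|^2\le\|v\|^2-\|g\|^2.\tag{2.4}$$
*If $\lambda\ge\alpha$ and $\Delta=E(x)-E_\lambda(x)$, then*
$$\|z-J_\lambda x\|^2\le\lambda^2\Delta,\qquad E(z)\le E_\lambda(x)+4\lambda^2\Delta/\alpha^2.\tag{2.5}$$

*Proof.* We have $v-Ax\in N_Cz$ and $f-Ax\in N_Cx$. Thus $g\in Fz$ and $\langle f-v,v\rangle\ge0$. Inverse strong monotonicity gives $\langle v-g,v\rangle\ge(\alpha/\lambda)\|v-g\|^2$. These two inequalities are (2.4).

Now take $f$ of least norm, and let $y=J_\lambda x$ and $w=(x-y)/\lambda$. Since $w-Ay\in N_Cy$,
$$\langle f-Ax,w\rangle+\langle Ax-Ay,w\rangle\le\langle f-w,w\rangle=\tfrac12\big(\Delta-\|f-w\|^2\big).\tag{2.6}$$
Both terms on the left are nonnegative. The normal cone inclusions also give $\langle v-Ax,v-w\rangle\le0$ and $\langle f-Ax,v\rangle\ge0$. Hence $\langle v-f,v-w\rangle\le\langle f-Ax,w\rangle$, and so
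$$\|v-w\|^2\le\tfrac12\big(\Delta-\|f-w\|^2\big)+\langle f-w,v-w\rangle\le\tfrac12\Delta+\tfrac12\|v-w\|^2 .$$
This proves the first part of (2.5), which implies $\|Az-Ay\|^2\le\lambda^2\Delta/\alpha^2$. By (2.6), $\|Ax-Ay\|^2\le\lambda\Delta/(2\alpha)$. Therefore (2.4) yields
$$E(z)\le E(x)+\|Ax-Az\|^2\le E_\lambda(x)+\big(1+\lambda/\alpha+2\lambda^2/\alpha^2\big)\Delta,$$
and the second part follows. ∎

## 3. Main Results

The following three theorems hold with $\beta=c/\tau$, for one absolute constant $c>0$. The letter $M$ denotes constants that depend only on $\tau$.

**Theorem 3.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and $\tau$-angle-bounded, with $VI(C,A)\neq\emptyset$. For every $N\ge1$ there are positive steps, depending only on $N,\alpha,\tau$, for which Algorithm 1.1 satisfies*
$$r(x_N)\le\frac{M\operatorname{dist}(x_0,VI(C,A))}{\alpha N^{1+\beta}}.$$

**Theorem 3.2.** *Under the same assumptions, there are infinite sequences $\lambda_n>0$ and $\alpha_n\in(0,1)$, depending only on $\alpha,\tau$, for which Algorithm 1.2 converges strongly to the minimum-norm solution $x^\dagger$ and*
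$$\min_{1\le n\le N}r(x_n)\le\frac{M(\|x_0\|+\|x^\dagger\|)}{\alpha N^{1+\beta}},\qquad\forall N\ge1.$$

**Theorem 3.3.** *Let $A$ be $\alpha$-inverse-strongly monotone and $\tau$-angle-bounded. Let $0<\delta\le1$ and $T\ge\alpha/\delta^2$. There are $N\le M\delta^{-2\beta}(T/\alpha)^{1-\beta}$ positive steps with sum at least $T$, depending only on $T,\delta,\alpha,\tau$, for which Algorithm 1.1 satisfies*
$$\|x_n-S(\lambda_0+\dots+\lambda_{n-1})x_0\|\le\delta\,T\,r(x_0),\qquad 1\le n\le N.$$

The proofs rest on one comparison. By Lemma 2.2, the error made by a step of length $h$ is controlled by $E-E_h$. We first show that the semigroup loses a fixed fraction of this quantity in time $O(\tau h)$, in analogy with the smoothing effect for subdifferentials [20]. The error of each long step can then be charged to the decrease of $E$.

**Lemma 3.4.** *If $A$ is $\tau$-angle-bounded, $x\in C$ and $T\ge14\tau h$, then*
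$$E(x)-E_h(x)\le5\big(E(x)-E(S(T)x)\big).$$

*Proof.* The operator $N_C$ is cyclically monotone, so $F$ is $\tau$-angle-bounded. Take $u,g$ as in (ii), and put $d=E(x)-E(u(T))$. For an interval $I=[a,b]\subset[0,\infty)$, define
$$Q(I)=\|u(a)-u(b)\|^2,$$
$$P(I)=\langle g(a)+g(b),u(a)-u(b)\rangle,\qquad D(I)=\langle g(a)-g(b),u(a)-u(b)\rangle\ge0.$$
Almost everywhere, the derivative of $Q$ with respect to the center of $I$ is $-2D$, and its derivative with respect to the length is $P$.

For the two halves $I',I''$ of $I$, inequality (1.4) gives
$$P(I')+P(I'')-P(I)\le\tau\big(D(I')+D(I'')+D(I)\big).$$
Thus $\Psi=P+\tau D$ satisfies $\Psi(I)\ge\Psi(I')+\Psi(I'')-2\tau(D(I')+D(I''))$.

We iterate this inequality. The bounded right-continuous function $g$ has at most countably many discontinuities. By dominated convergence, the sum of $P$ over the $k$th dyadic partition of $I$ therefore tends to $2\int_I\|g\|^2$. Since $\Psi\ge P$, we obtain
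$$\Psi(I)\ge2\int_I\|g\|^2-2\tau\sum_{I'}D(I'),\tag{3.1}$$
where $I'$ runs over all proper dyadic subintervals of $I$.

Put $m(I)=E(x)-Q(I)/|I|^2\in[0,E(x)]$. Call an interval with center $t_0$ and length $\ell$ *admissible* if $t_0+3\tau\ell\le T$. Let $m^*$ be the supremum of $m$ over admissible intervals.

Fix an admissible $I$. For $0<l\le\ell$ and $0\le s\le\tau\ell$, let $I_{l,s}$ have length $l$ and center $t_0+s+\tau(\ell-l)/2$. It lies in $[0,t_0+3\tau\ell/2]\subset[0,T]$. Its proper dyadic subintervals have length at most $\ell/2$, so they are admissible. Moreover, $\partial_lQ(I_{l,s})=\Psi(I_{l,s})$ for almost every $l$. Since $Q$ does not increase under shifts to the right, (3.1) gives
$$Q(I)\ge Q(I_{\ell,s})\ge\ell^2(E(x)-d)-2\tau\int_0^\ell\sum_{I'}D(I'+s)\,dl,\tag{3.2}$$
where $I'$ runs over the proper dyadic subintervals of $I_{l,0}$. For each of them,
$$\int_0^{\tau\ell}D(I'+s)\,ds=\tfrac12\big(Q(I')-Q(I'+\tau\ell)\big)\le\tfrac12|I'|^2m^*.$$
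Also $\sum_{I'}|I'|^2=l^2$. Averaging (3.2) over $s$ therefore gives $m(I)\le d+m^*/3$. Hence $m^*\le3d/2$.

The interval $[0,4h]$ is admissible. Put $\omega(t)=(x-u(t))/t-g(t)$. The derivative of $\|x-u(t)\|^2/t$ is $\|g(t)\|^2-\|\omega(t)\|^2$, so
$$\int_0^{4h}\|\omega\|^2\le4h\,m([0,4h])\le6hd.$$
Choose $t\in[2h,4h]$ with $\|\omega(t)\|^2\le3d$. By (2.2), $E(x)-d\le\|g(t)\|^2\le E_h(x)+4d$. ∎

From now on, $A$ is $\tau$-angle-bounded and $\Gamma=28\tau$. A *word* $B$ is a finite composition of maps $T_\lambda$, applied from right to left. Let $|B|$ be its number of steps and $t(B)$ the sum of their lengths, and put $d_B(x)=E(x)-E(Bx)$.

We say that $B$ has *type* $(\eta,h,K)$ if, for all $x\in C$ and every initial segment $B'$ of $B$, including $B$ itself,
$$\|B'x-S(t(B'))x\|^2\le\eta^2d_B(x),\tag{3.3}$$
$$E(x)-E_h(x)\le K\,d_B(x).\tag{3.4}$$
Such a word does not increase $E$. A *$\delta$-block of scale $h$* is a word of type $(\delta h,h,75)$ with $h=t(B)/\Gamma$.

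Suppose that words satisfying (3.3), with constants $\eta_1,\eta_2,\dots$, are applied in succession and produce $z_0,z_1,\dots$. Since $S(t)$ is nonexpansive, any iterate $z$ reached after steps of total length $s$ satisfies
$$\|z-S(s)y\|\le\|z_0-y\|+\sum_i\eta_i\sqrt{E(z_{i-1})-E(z_i)}\qquad(y\in C),\tag{3.5}$$
where the sum is over the words begun so far.

**Lemma 3.5.** *If $B$ has type $(\eta,h,K)$ and $m$ is even, then $B^m$ has type*
$$\Big(\sqrt m\,\eta,\ \ \frac{m\,t(B)}{\Gamma},\ \ 5\Big(1+\frac{m\eta^2}{h^2}+\frac{2K}m\Big)\Big).$$
*In particular, if $K=75$ and $\eta\le h/2$, then $B^{16}$ has type $(4\eta,16t(B)/\Gamma,75)$. Thus, for $\delta\le1/2$, the sixteenth power of a $\delta$-block is a $\delta/4$-block.*

*Proof.* Property (3.3) follows from (3.5) and the Cauchy–Schwarz inequality.

Put $z_i=B^ix$, $d=E(x)-E(z_m)$, $h'=mt(B)/\Gamma$ and $\Delta=E(x)-E_{h'}(x)$. Some $i$ with $m/2\le i<m$ has $d_B(z_i)\le2d/m$. Since $i\,t(B)\ge14\tau h'$, Lemma 3.4 gives $E(S(i\,t(B))x)\le E(x)-\Delta/5$. By (2.1) and the bound (3.3) for $B^m$,
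$$E_h(z_i)\le E(x)-\Delta/5+m\eta^2d/h^2.$$
On the other hand, (3.4) gives $E_h(z_i)\ge E(x)-d-2Kd/m$. Comparing the two bounds proves (3.4) for $B^m$. ∎

Fix the absolute constants
$$p=2500,\qquad\Lambda=512p,\qquad\varepsilon=10^{-11}.$$
They satisfy
$$2\Lambda^2(74/75)^p\le1,\qquad9p\Lambda\varepsilon\le1,\qquad\varepsilon(16p)^3\ge1.\tag{3.6}$$

**Lemma 3.6.** *Let $\ell$ be the least even integer with $\ell\ge2\Gamma/\varepsilon$, and let $\lambda=\Gamma\alpha/\ell^2$. Then $B_0=T_\lambda^{\ell^2}$ is an $\varepsilon$-block of scale $\alpha$.*

*Proof.* We have $\lambda\le\alpha$. By (2.3) and (2.4),
$$\|T_\lambda x-S(\lambda)x\|^2\le\tfrac32\lambda^2\big(E(x)-E(T_\lambda x)\big).$$
Hence $T_\lambda^\ell$ satisfies (3.3) with $\eta^2=3\ell\lambda^2/2$.

Let $g_0\in Fx$ have least norm. Let $v_i,g_i$ be the vectors of Lemma 2.2 at the $i$th step, and put $d=E(x)-E(T_\lambda^\ell x)$. By (2.4), the squared increments of the sequence $g_0,v_1,g_1,\dots,v_\ell,g_\ell$ sum to at most $d$. Thus $\|v_i-g_\ell\|^2\le2\ell d$ for all $i$.

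Apply (2.2) with $y=T_\lambda^\ell x$, $g=g_\ell$ and $t=\ell\lambda$. Here $\omega$ is the mean of the vectors $v_i-g_\ell$, so
$$E(x)-E_{\ell\lambda/2}(x)\le(1+8\ell/3)d\le4\ell d.$$
Therefore $T_\lambda^\ell$ has type $(\lambda\sqrt{3\ell/2},\ell\lambda/2,4\ell)$. By Lemma 3.5 with $m=\ell$, the word $B_0$ has type $(\sqrt{3/2}\,\ell\lambda,\alpha,75)$, and $\sqrt{3/2}\,\ell\lambda\le\varepsilon\alpha$. ∎

We now define the schedule. Given $B_0,\dots,B_k$, put $h_j=t(B_j)/\Gamma$. For $0\le j\le k$, let
$$s_j=\min\{j,k-j\},\qquad U_j=B_j^{16^{s_j}},\qquad b_j=16^{s_j}h_j .$$
Then set
$$R_k=U_k^p\cdots U_1^pU_0^p,\qquad W_k=R_k\,T_{\varepsilon h_k}\,B_k,\qquad B_{k+1}=W_k^{16}.\tag{3.7}$$
The long step $T_{\varepsilon h_k}$ is omitted when $k\le2$. All step lengths are $\alpha$ times numbers that depend only on $\tau$.

By induction,
$$16p\le h_{j+1}/h_j\le32p,\qquad b_j\le4^{j-k}h_k,\qquad b_{j+1}\le\Lambda b_j.\tag{3.8}$$
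Indeed, the first assertion for $j<k$ implies the other two. The second then gives $p\,t(B_k)\le t(W_k)\le2p\,t(B_k)$, which is the first assertion for $j=k$. Note also that $b_0=\alpha$ and $b_k=h_k$.

A long step may greatly increase $E$. The word $R_k$ removes this excess one scale at a time, and the powers $16^{s_j}$ make the resulting errors summable.

**Lemma 3.7.** *Suppose that $B_0,\dots,B_k$ are $\varepsilon$-blocks. Let $y,z\in C$ and $\rho,e\ge0$ satisfy*
$$\|z-y\|\le\rho,\qquad E(y)\le e,\qquad E(z)\le e+8\rho^2/\alpha^2.$$
*Then $E(R_kz)\le e+8\rho^2/h_k^2$, and every initial segment $R'$ of $R_k$ satisfies*
$$\|R'z-S(t(R'))y\|\le2\rho+2p\varepsilon h_k\sqrt{(e-E(R_kz))_+}\,.$$

*Proof.* By Lemma 3.5, $U_j$ is an $\varepsilon_j$-block of scale $b_j$, where $\varepsilon_j=4^{-s_j}\varepsilon$ and $\sum_j\varepsilon_j\le3\varepsilon$. Call the $p$ applications of $U_j$ *phase $j$*.

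Let $z_0=z,z_1,\dots$ be the points reached after successive blocks. Let $\rho_i$ be the distance from $z_i$ to the corresponding point of the trajectory $S(\cdot)y$. The numbers $a_i=E(z_i)-e$ are nonincreasing. Since $E(S(s)y)\le e$, inequalities (2.1) and (3.4) give, during phase $j$,
$$a_{i+1}\le\frac{74}{75}a_i+\frac{\rho_i^2}{75b_j^2}.\tag{3.9}$$

We claim that $a_i\le8\rho^2/b_j^2$ at the end of phase $j$. Assume this for the earlier phases. By (3.8) and the hypothesis on $E(z)$, we then have $a_i\le8\Lambda^2\rho^2/b_l^2$ throughout each phase $l\le j$.

If phase $j$ ends with $a_i\le0$, the claim is clear. Otherwise, each decrease $a_i-a_{i+1}$ so far is at most $a_i$. By (3.5) and (3.6),
$$\rho_i\le\rho+\sqrt8\,p\Lambda\rho\sum_l\varepsilon_l\le2\rho.\tag{3.10}$$
Applying (3.9) $p$ times bounds the value at the end of the phase by
$$\big(8\Lambda^2(74/75)^p+4\big)\rho^2/b_j^2\le8\rho^2/b_j^2.$$
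This proves the claim, and hence the first conclusion.

For every block of phase $j$, we now have
$$\sqrt{a_i-a_{i+1}}\le\sqrt8\,\Lambda\rho/b_j+\sqrt{(e-E(R_kz))_+}\,.$$
Insert this in (3.5). The first terms sum as in (3.10), and $\sum_jp\varepsilon_jb_j\le2p\varepsilon h_k$. This gives the second conclusion. ∎

**Lemma 3.8.** *Every $B_k$ is an $\varepsilon$-block, and*
$$|B_k|\le M(h_k/\alpha)^{1-\beta},\qquad\text{where }\ \beta=\frac{\varepsilon}{8p\Gamma\ln(32p)}=\frac c\tau .\tag{3.11}$$

*Proof.* Suppose that $B_0,\dots,B_k$ are $\varepsilon$-blocks. Put $x'=B_kx$ and $d=d_{W_k}(x)$.

For $k\ge3$, the step $\lambda=\varepsilon h_k$ is at least $\alpha$. Set
$$z=T_\lambda x',\quad y=J_\lambda x',\quad e=E_\lambda(x'),\quad\Delta=E(x')-e,\quad\rho=\lambda\sqrt\Delta.$$
By (2.5), Lemma 3.7 applies. It gives
$$E(W_kx)\le e+8\varepsilon^2\Delta\le E(x')-\Delta/2.$$
Consequently $d_{B_k}(x)\le d$, $\Delta\le2d$ and $e-E(W_kx)\le d$. By (2.3), $\|S(\lambda)x'-y\|\le\rho$. The distance from any iterate of $W_k$ to the corresponding point of $S(\cdot)x$ is therefore at most
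$$\varepsilon h_k\sqrt d+3\rho+2p\varepsilon h_k\sqrt d\le4p\varepsilon h_k\sqrt d.$$
For $k\le2$, the same conclusions follow with $z=y=x'$, $e=E(x')$ and $\rho=0$.

Thus $W_k$ has type $(4p\varepsilon h_k,h_k,75)$. By Lemma 3.5, $B_{k+1}$ has type $(16p\varepsilon h_k,h_{k+1},75)$. Since $h_{k+1}\ge16ph_k$, it is an $\varepsilon$-block.

It remains to count steps. Put $w_j=\alpha|B_j|/t(B_j)$, $\sigma=\varepsilon/(2p\Gamma)$ and $q=1-\sigma/4$. For $k\ge3$, let $\pi_j$ be the fraction of $t(W_k)$ occupied by the copies of $B_j$ that appear directly in (3.7). By (3.8), $\pi_j\le4^{j-k}$. The long step occupies a fraction at least $\sigma$, so $\sum_j\pi_j\le1-\sigma$. We have
$$w_{k+1}=\frac{\alpha}{t(W_k)}+\sum_{j\le k}\pi_jw_j\le4^{-k}+\sum_{j\le k}\pi_jw_j,$$
and
$$\sum_{j\le k}\pi_jq^{j-k-1}\le1-\sigma+\sum_{i\ge0}4^{-i}(q^{-i-1}-1)\le1-\sigma+2(1-q)=1-\sigma/2.$$

Choose $M_0\ge4/\sigma$ so that $w_j\le M_0q^j$ for $j\le3$. Since $4^{-k}\le2q^{k+1}$, induction gives $w_k\le M_0q^k$ for all $k$. Finally, $h_k/\alpha\le(32p)^k$ implies $q^k\le(h_k/\alpha)^{-\beta}$. As $|B_k|=\Gamma w_kh_k/\alpha$, this proves (3.11). ∎

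*Proof of Theorem 3.1.* Let $x^*$ be the solution nearest to $x_0$, and put $\rho=\|x_0-x^*\|$. By (i) and (2.4), $\|T_\alpha x_0-x^*\|\le\rho$ and $r(T_\alpha x_0)\le2\rho/\alpha$.

Put $V_k=R_kT_\alpha$. Lemma 3.7, with $y=x^*$ and $e=0$, shows that
$$r(V_kx_0)\le3\rho/h_k,\qquad\|V'x_0-x^*\|\le2\rho\ \text{ for every initial segment }V'\text{ of }V_k.\tag{3.12}$$

Take the largest $k$ with $|V_k|\le N$. Run $V_k$, and complete the $N$ steps with copies of $T_\alpha$, which do not increase $r$. By (3.8) and (3.11),
$$N<|V_{k+1}|\le|B_{k+2}|\le M(h_k/\alpha)^{1-\beta}.$$
Since $1/(1-\beta)\ge1+\beta$, the theorem follows. If no such $k$ exists, then $N$ is bounded in terms of $\tau$, and $T_\alpha^N$ suffices. ∎

*Proof of Theorem 3.2.* For $0<\mu\le1/\alpha$, the mapping $A+\mu I$ is $\tau$-angle-bounded and $\alpha/2$-inverse-strongly monotone. Construct the words with $\alpha/2$ in place of $\alpha$. For $k\ge1$, put $\mu_k=6/h_k\le1/\alpha$. In stage $k$, run $V_k$ for the mapping $A+\mu_kI$.

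Each step length $\lambda$ in this stage is at most $\max\{\alpha/2,\varepsilon h_k\}$, so $\lambda\mu_k<1$. The step therefore has the form (1.3), with
$$\alpha_n=\lambda\mu_k,\qquad\lambda_n=\lambda/(1-\lambda\mu_k).$$

Let $z_k$ be the last point of stage $k$, with $z_0=x_0$. Put $\rho_k=\|z_{k-1}-q_{\mu_k}\|$ and $R=\|x_0\|+\|x^\dagger\|$. By (3.12), the residual of $z_k$ for $A+\mu_kI$ is at most $3\rho_k/h_k$. Strong monotonicity then gives $\|z_k-q_{\mu_k}\|\le\rho_k/2$. Hence
$$\rho_{k+1}\le\rho_k/2+\|q_{\mu_{k+1}}-q_{\mu_k}\|.$$
By (iii), $\rho_k\le4R$ and $\rho_k\to0$. All iterates of stage $k$ lie within $2\rho_k$ of $q_{\mu_k}$, so the whole sequence converges strongly to $x^\dagger$.

For the residual with respect to $A$, we have
$$r(z_k)\le3\rho_k/h_k+\mu_k\|z_k\|\le30R/h_k.$$
If stage $k$ is the last one completed within $N$ steps, then $N\le\sum_{j\le k+1}|V_j|\le M(h_k/\alpha)^{1-\beta}$. This gives the rate. Before the first stage is completed, $N$ is bounded in terms of $\tau$, and $r(x_1)\le6R/\alpha$ by (2.4). ∎

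*Proof of Theorem 3.3.* Take the largest $k$ with $h_k\le\delta^2T$. Run $B_k^m$, where $m=\lceil T/t(B_k)\rceil\le2T/h_k$. By (3.5), every error is at most
$$\sqrt m\,\varepsilon h_k\,r(x_0)\le\delta T\,r(x_0).$$
By (3.11), the number of steps is at most $M(T/\alpha)(h_k/\alpha)^{-\beta}$. Since $h_k\ge\delta^2T/(32p)$, the stated bound follows. ∎

## 4. The Role of Angle-Boundedness

For a linear monotone operator $L$, consider the sector condition
$$|\langle L\xi,\eta\rangle-\langle L\eta,\xi\rangle|\le\kappa\big(\langle L\xi,\xi\rangle+\langle L\eta,\eta\rangle\big),\qquad\forall\xi,\eta.\tag{4.1}$$
It says that the complex numerical range of $L$ lies in $|\arg z|\le\arctan\kappa$. Every triple can be written as $x_j=\bar x+\cos(2\pi j/3)\xi+\sin(2\pi j/3)\eta$. Substitution shows that (1.4) for $L$ is exactly (4.1) with $\kappa=\sqrt3\,\tau$.

We first check that the order $1/\tau$ in Theorem 3.1 cannot be improved, even with unlimited memory. This is the classical polynomial obstruction for linear problems [12], combined with the adaptive choice of basis in [23].

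**Proposition 4.1.** *Let $C=H$ be infinite-dimensional, $x_0=0$, $\alpha>0$ and $\tau\ge1$. For every deterministic method that evaluates $A$ at $N\ge1$ points and returns a point $x$, there is an affine, $\alpha$-inverse-strongly monotone, $\tau$-angle-bounded $A$ with a unique zero $x^*\neq0$ such that*
$$\|Ax\|\ge\frac{\|x^*\|}{M\alpha N^{1+1/(2\tau)}}.$$

*Proof.* Put $\theta=\arctan(\sqrt3\tau)$ and $\gamma=2-2\theta/\pi\le1+1/(2\tau)$. Write $(1-\zeta)^\gamma=\sum_{j\ge0}c_j\zeta^j$, and define $L$ on $\ell^2$ by
$$(L\xi)_i=-\sum_{j\ge0}c_j\xi_{i-1+j},\qquad i\ge0,\quad\xi_{-1}=0.$$
For $\zeta=e^{i\varphi}$ with $0<\varphi<2\pi$, this Toeplitz operator has symbol
$$-\zeta^{-1}(1-\zeta)^\gamma=(2\sin(\varphi/2))^\gamma e^{i(\pi-\varphi)\theta/\pi}.$$
Hence $L$ satisfies (4.1) with $\kappa=\sqrt3\tau$ and is $(\cos\theta)/4$-inverse-strongly monotone.

Let $\rho=1-1/(2N)$, $\mu=(1-\rho)^\gamma/\rho\le1$ and $\xi=(\rho^i)_{i\ge0}$. Then $(L+\mu I)\xi=e_0/\rho$. For an isometry $U:\ell^2\to H$ with $Ue_i=f_i$, set
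$$Ax=ULU^*x+\mu x-f_0/\rho.$$
This mapping is $\tau$-angle-bounded, $\mu$-strongly monotone and $(\cos\theta)/5$-inverse-strongly monotone. Its zero is $x^*=U\xi$.

After the $k$th query, choose $f_{k-1}$ orthogonal to all queries so far and to the earlier $f_i$. Since $L$ extends a support by at most one index, the $k$th answer involves only $f_0,\dots,f_{k-1}$. Choose the $f_i$ with $i\ge N$ orthogonal also to the output $x$. Then
$$\|Ax\|\ge\mu\|x-x^*\|\ge\mu\rho^N\|x^*\|\ge\tfrac12(2N)^{-\gamma}\|x^*\|.$$
Multiplying $A$ throughout by $(\cos\theta)/(5\alpha)$ gives the assertion. ∎

Next we show that (1.4) follows from the sector condition on the derivative, even for nonlinear mappings.

**Lemma 4.2.** *Let $A:\mathbb R^d\to\mathbb R^d$ be monotone and $L_0$-Lipschitz. Suppose that $A'(x)$ satisfies (4.1) for almost every $x$, with $\kappa\ge1$. Then $A$ is $7\kappa$-angle-bounded and $1/((1+\kappa)^2L_0)$-inverse-strongly monotone.*

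*Proof.* Condition (4.1) is convex in $L$, so by mollification we may assume that $A$ is smooth.

Write $Ax-Ay=L(x-y)$, where $L$ is the mean derivative along the segment. From (4.1) and the positivity of the symmetric part, rescaling $\xi$ and $\eta$ gives
$$|\langle L\xi,\eta\rangle|^2\le(1+\kappa)^2\langle L\xi,\xi\rangle\langle L\eta,\eta\rangle.$$
Taking $\xi=x-y$ and $\eta=L\xi$ proves inverse strong monotonicity.

Let $\mathcal M$ be the Fourier multiplier on the unit circle with coefficients $m_n=|n|+in/\kappa$. Let $y$ be an $\mathbb R^d$-valued trigonometric polynomial, and let $Y$ be its harmonic extension to the disc, with partial derivatives $Y_1,Y_2$. Writing $L=A'(Y)$, Green's formula gives
$$\oint\langle Ay,\mathcal My\rangle=\iint\Big(\langle LY_1,Y_1\rangle+\langle LY_2,Y_2\rangle+\frac{\langle LY_1,Y_2\rangle-\langle LY_2,Y_1\rangle}{\kappa}\Big)\ge0.$$
By approximation, the left side is nonnegative for every $y$ in the Sobolev space $H^1$ of the circle.

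Let $\tilde x$ equal $x_j$ on the arc of length $2\pi/3$ centered at $2\pi j/3$, and put $y=(I+\mathcal M)^{-1}\tilde x\in H^1$. Since $\mathcal My=\tilde x-y$, monotonicity gives $\oint\langle A\tilde x,\mathcal My\rangle\ge0$.

For $n\ne0$, the $n$th Fourier coefficient of $\tilde x$ is $\frac{\sin(\pi n/3)}{\pi n}\sum_jx_je^{-2\pi ijn/3}$, and similarly for $A\tilde x$. By Parseval's identity, the last inequality becomes
$$\mathcal D\operatorname{Re}\zeta+\sqrt3\,\Omega\operatorname{Im}\zeta\ge0,\qquad\zeta=\sum_{n\in1+3\mathbb Z}\frac{m_n}{n^2(1+m_n)}.$$
We have $|\zeta|\le\pi^2/6<\sqrt3$. The numbers $a_n=1/(n|1+m_n|^2)$ decrease for $n\ge1$, and
$$\kappa\operatorname{Im}\zeta=a_1-a_2+a_4-a_5+\cdots\ge\tfrac15-\tfrac1{18}>\tfrac17.$$
Thus $-\Omega\le7\kappa\mathcal D$. Exchanging two of the points gives the other sign. ∎

Call a class $\mathcal F$ of Lipschitz monotone mappings $\mathbb R^d\to\mathbb R^d$, $d\ge1$, *closed* if it is stable under:

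- sums, positive multiples and the addition of constant vectors;
- the changes of variables $A\mapsto K^{T}A(K\,\cdot+b)$, for rectangular matrices $K$;
- pointwise limits with bounded Lipschitz constants.

The gradients of smooth convex functions form such a class. So do the Lipschitz $n$-cyclically monotone mappings, for each $n\ge2$.

**Theorem 4.3.** *Every closed class $\mathcal F$ has exactly one of the following properties. Here $L_0$ is a Lipschitz constant, and $R$ is the distance from $x_0$ to the solution set, assumed nonempty.*

*(a) The class contains all affine mappings with skew-symmetric linear part. No deterministic method based on values of $A$ guarantees a residual $o(L_0R/N)$ on $\mathcal F$, uniformly in the dimension.*

*(b) There is $\beta>0$ such that Algorithm 1.1, with positive steps depending only on $\mathcal F$, $L_0$ and $N$, guarantees $r(x_N)=O(L_0R/N^{1+\beta})$, uniformly over $A\in\mathcal F$, the dimension and the closed convex set $C$.*

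*Proof.* If $A\in\mathcal F$ is differentiable at $x$, then $A'(x)\in\mathcal F$, because it is the limit of $(A(x+s\,\cdot)-Ax)/s$ as $s\downarrow0$.

Suppose that one $\kappa\ge1$ satisfies (4.1) for all these derivatives. Then Rademacher's theorem, Lemma 4.2 and Theorem 3.1 give (b).

Otherwise, the changes of variables with $K=(\xi\ \ \eta)$ produce monotone $2\times2$ matrices in $\mathcal F$ whose trace is arbitrarily small relative to their skew part. Normalizing and passing to a limit shows that $\mathcal F$ contains a rotation through a right angle. By sums, changes of variables and the addition of constants, it contains every affine mapping with skew-symmetric linear part.

These mappings include the operators of unconstrained biaffine games. For those, every deterministic method with $N$ evaluations has worst-case residual at least a constant times $L_0R/N$, in sufficiently large dimension [6]. This gives (a) and excludes (b). ∎

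**Remark 4.4.** The constant given by (3.11) is of order $10^{-18}$, and the schedule (3.7) is not proposed for computation. What the results determine is the order of the gain. On the inverse-strongly monotone, $\tau$-angle-bounded class, the best exponent of Algorithm 1.1 lies between $1+c/\tau$ and $1+1/(2\tau)$. Its exact value is not determined here.
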